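# Comparison Matrices of Near-minimal Trace Norm: Stability and Inverse Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion and rank aggregation methods penalize the trace norm of a skew-symmetric comparison matrix in order to obtain a consistent ranking. For ±1 comparison matrices (tournaments) on $m$ items, the least trace norm is known to be $\frac2\pi m\log m+O(m)$. It is attained exactly by the cyclic rankings, which are rankings up to sign changes of the items. We prove two structure theorems for tournaments that exceed this minimum by at most $Km$. First, deleting $O(Km)$ items leaves an exact cyclic ranking. Second, if $0<\theta<1$ and $\theta\le K\le c\theta^2\log m$, then deleting at most $\theta m$ items leaves the sum of a cyclic ranking, a matrix of rank at most $r$, and a matrix with at most $d$ nonzero entries per row, where $rd\le m^{1-c\theta/K}$. The first bound is optimal up to a constant factor. For fixed $\theta\le1/12$, so is the saving in the exponent of the second. No incoherence or noise model is assumed. The main tool is arithmetic: an orthogonal matrix that is integral on a sublattice of index $N$ differs from a signed permutation by a matrix of rank $O(\log N)$.

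## 1. Introduction

Recognition and retrieval systems often have to merge several orderings of the same items. One family of methods encodes the orderings as skew-symmetric matrices and looks for a consensus of small trace norm. It includes the rank aggregation method of Gleich and Lim [11], Robust Late Fusion [18], and the scalable Low-rank Latent Matrix Pursuit (**LLMP**) of Pan, Lai, Liu and Yan [16].

The usual justification is that a matrix of score differences $s_u-s_v$ has rank two. However, the matrices fused in [16, 18] have entries $\mathrm{sign}(s_u-s_v)$. For distinct scores, such a matrix has rank at least $m-1$ and trace norm of order $m\log m$, even without noise. Recovery theorems for incoherent low-rank matrices [8, 16] therefore do not explain what the penalty does to comparisons.

In this paper, we ask what a small trace norm forces on a ±1 comparison matrix. The exact minimizers are known [10]. They are the *cyclic rankings*, defined in Section 3. Suppose that a tournament exceeds the minimum by at most $Km$.

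- All of its inconsistencies can be removed by deleting $O(Km)$ items (Theorem 1). Consequently, if the unknown in LLMP is restricted to tournaments and the data term has a small enough weight, the trace norm is an exact penalty for being a cyclic ranking.
- If $\theta\le K\le c\theta^2\log m$, then outside $\theta m$ items it is a cyclic ranking plus a low-rank matrix plus a sparse matrix (Theorem 2). For fixed $\theta$, this range extends to trace norms a small constant factor above the minimum.

The difficulty is that the excess can be tiny compared with $m\log m$, and can be spread over all $\log m$ scales of the spectrum. The proof has two parts. (1) The Cayley transform of a ranking is a signed permutation matrix. We show that a nearly minimal value of $\det(I+T)$ forces the Cayley transform of $T$ to be close, in rank, to such a matrix. (2) The excess trace norm controls these determinants on random samples of every size. A divide-and-conquer construction turns the structure of the samples into structure of the whole matrix.

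## 2. Related Work

Trace-norm methods for comparisons are developed in [11, 16, 18] and, without stochastic transitivity, in [15]. These papers estimate a real-valued latent matrix. Our question concerns the sign matrices themselves.

In graph theory, the trace norm of a tournament is called its skew energy [1, 13]. Deng, Li, Shader and So [10] determined the minimizers. We use two standard tools from this literature: the Coulson integral formula, and the fact that even-order minors on a common row and column set are odd squares. Boussaïri *et al.* [7] studied tournaments whose principal minors are at most $k^2$, and characterized the case $k=3$. Our Theorem 3 applies to every $k$ and needs only a bound on the mean minor.

Balla, Hambardzumyan and Tomon [4] found linear-size constant submatrices in Boolean matrices of trace norm $O(m)$. Tournaments lie outside that regime. The logarithmic regime has been studied for sets of integers, as the inverse Littlewood problem, by Bloom and Green [5] and Alsalem [2]. Our matrices have no translation symmetry. We know of no earlier dimension-free stability theorem or inverse theorem for the minimum skew energy.

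The lattice index that we use is the coincidence index of crystallography [3]. The seed construction is modelled on [16] and uses the generalized Nyström formula [12]. Its analysis counts rank increments, as in rank testing [14]. Sorting by the number of wins is a classical rule, analyzed in [9].

## 3. Problem Formulation

A *tournament* is a skew-symmetric $m\times m$ matrix $T$ with off-diagonal entries $\pm1$. Item $u$ *beats* $v$, written $u\to v$, if $T_{uv}=1$. We write $T_S$ for a principal submatrix and $\|T\|_*$ for the sum of the singular values. The constants $c,C$ and those in $O(\cdot)$ are positive and absolute, and may change between statements.

A *ranking* is the tournament $R$ of a linear order, with $R_{uv}=1$ when $u$ precedes $v$. *Switching* replaces $T$ by $DTD$ for a diagonal sign matrix $D$, and does not change the singular values. A *cyclic ranking* is a switched ranking. Cyclic rankings are exactly the tournaments that are sign patterns of skew-symmetric matrices of rank at most two [17].

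A ranking has singular values $|\cot\frac{(2j-1)\pi}{2m}|$ for $1\le j\le m$. Their sum is $\beta_m=\frac2\pi m\log m+O(m)$. We compare four quantities:

$$\Delta(T)=\|T\|_*-\beta_m,\qquad N(T)=2^{1-m}\det(I+T),$$

$$\mathrm{out}(T)=\min\{m-|W|:\ T_W\text{ is a cyclic ranking}\},$$

$$\delta(T)=\min\{\mathrm{rank}(T-O):\ O\text{ is a cyclic ranking}\}.$$

For the empty tournament we put $N=1$ and $\delta=0$.

Principal minors of odd order vanish. One of even order is the square of a Pfaffian with an odd number of $\pm1$ terms, so it is at least 1. Thus $N(T)\ge1$ is the mean of the even principal minors, including the empty one.

Subtracting consecutive columns gives $\det(I+R)=2^{m-1}$. Hence all even principal minors of a cyclic ranking equal 1. A cyclic triangle together with an item that beats, or loses to, all three has determinant 9. We call it a *diamond*. A cyclic ranking contains no diamond.

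We also use $\delta(M)$ for arbitrary real skew-symmetric $M$. It is invariant under switching and does not increase when items are deleted. Adding one item increases it by at most 2. Adding a skew-symmetric matrix $L$ increases it by at most $\mathrm{rank}\,L$.

## 4. A Divide-and-Conquer Decomposition

Our decomposition is constructed in four steps. The details are in Parts D and E of the supplementary material.

**(1) Ranking a seed.** Sample a seed $S$ and approximate $T_S$, in rank, by a cyclic ranking.

**(2) Placing the other items.** Each $v\notin S$ receives a neighbor $a(v)\in S$ and a sign $\epsilon(v)$, computed from $T_{S\cup\{v\}}$. This gives the prediction $\epsilon(u)\epsilon(v)T_{a(u)a(v)}$ for $T_{uv}$.

**(3) Removing a low-rank residual.** Apply the Nyström formula to the difference between $T$ and the prediction. After a few items are deleted, the remaining error is sparse.

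**(4) Refining the order.** Repeatedly sort by wins, delete the least consistent items, and halve the number of errors per row.

**Remark.** Unlike [16], we apply the Nyström formula only after subtracting a predicted order, since a ranking itself has nearly full rank. Step (4) charges each round of deletions to a different sample size. This is why no factor $\log m$ is lost.

## 5. A Base Algorithm for the Seed

For real skew-symmetric $M$, the Cayley transform $\mathcal C(M)=2(I+M)^{-1}-I$ is orthogonal. The identity $\mathcal C(M)-\mathcal C(M')=2(I+M)^{-1}(M'-M)(I+M')^{-1}$ gives

$$\mathrm{rank}\big(\mathcal C(M)-\mathcal C(M')\big)=\mathrm{rank}(M-M').\tag{1}$$

For the ranking $1,\dots,m$, we have $(I+R)(e_v-e_{v-1})=2e_v$, where $e_0=-e_m$. Hence

$$\mathcal C(R)e_v=-e_{v-1}.\tag{2}$$

Conjugating by signed permutations shows that the Cayley transforms of cyclic rankings are exactly the signed $m$-cycles whose signs have product $(-1)^{m-1}$. This suggests the following rounding procedure.

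**Algorithm 1: Cayley rounding**

*Input:* a tournament $T$.

1. Compute $U=\mathcal C(T)$.
2. If a column of $U$ is at distance less than $1/4$ from a signed basis vector, use that vector as the corresponding column of $P$. Complete $P$ to a signed permutation matrix.
3. Change at most one column in each cycle of $P$ to obtain a single cycle $P'$ with sign product $(-1)^{m-1}$.

*Output:* the cyclic ranking $O=2(I+P')^{-1}-I$.

The completion in step 2 is possible because orthonormal columns cannot select the same coordinate.

## 6. Theoretical Analysis

The first theorem bounds the number of inconsistent items by the excess trace norm.

**Theorem 1 (stability).** *Every tournament satisfies $\mathrm{out}(T)\le C\,\Delta(T)$.*

**Corollary 1 (exact penalty).** *Let $T^{(1)},\dots,T^{(n)}$ be tournaments on $m$ items, and let $0<\lambda<c/(nm)$. Among tournaments $T$, the minimizers of*

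$$\|T\|_*+\lambda\sum_{i=1}^n\|T^{(i)}-T\|_1\tag{3}$$

*are exactly the cyclic rankings with the fewest total disagreements with the inputs. Here $\|\cdot\|_1$ is the entrywise norm.*

Theorem 1 is informative when $\Delta(T)/m$ is small. The second theorem allows this ratio to be of order $\log m$.

**Theorem 2 (inverse theorem).** *Let $0<\theta<1$ and $\theta\le K\le c\theta^2\log m$. If a tournament $T$ has $\Delta(T)\le Km$, then there is a set $W$ of at least $(1-\theta)m$ items such that*

$$T_W=O+L+E.$$

*Here $O$ is a cyclic ranking, $L$ and $E$ are skew-symmetric, $\mathrm{rank}\,L\le r$, and each row of $E$ has at most $d$ nonzero entries, for some $r,d\ge1$ with*

$$rd\le m^{1-c\theta/K}.$$

**Remark.** When $rd\ll m$ and $|W|\ge m/2$, the decomposition determines the order at an intermediate scale. Suppose $O$ and $O'$ come from two decompositions of $T_W$ with these parameters. Sample items at rate $p=\sqrt{r/(md)}$. On the sample, $O-O'$ has expected rank at most $2r+2p^2md=4r$. A difference of two signed permutations has at most twice as many nonzero columns as its rank. By (1) and (2), the two orders therefore assign different predecessors to at most $8r$ sampled items on average. The expected sample size is at least $\frac r2\sqrt{m/(rd)}$, which is much larger than $r$.

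Both theorems rest on an inverse theorem for a single determinant.

**Theorem 3.** *For every tournament $T$, Algorithm 1 returns a cyclic ranking $O$ with $\mathrm{rank}(T-O)\le C\log N(T)$. In particular, $\delta(T)\le C\log N(T)$.*

Theorem 3 follows from a statement about lattices.

**Theorem 4.** *Let $U$ be a real orthogonal $m\times m$ matrix. Suppose that $\Lambda=\{x\in\mathbb Z^m:Ux\in\mathbb Z^m\}$ has finite index $N$ in $\mathbb Z^m$. Then the signed permutation $P$ given by step 2 of Algorithm 1 satisfies $\mathrm{rank}(U-P)\le C\log N$.*

Complete proofs follow the references.

## 7. Evaluation on Extremal Examples

### 7.1. Isolated inconsistencies

Take $t$ disjoint groups of four consecutive items in a ranking. In each group, reverse the comparison between the first and third items. Each reversal has trace norm 4 and creates a diamond. Thus $\Delta(T)\le4t$ and $\mathrm{out}(T)\ge t$, so Theorem 1 is optimal up to the constant.

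The perturbation has rank $2t$ and operator norm 2. Since $\|(I+R)^{-1}\|\le1$, we get $N(T)\le3^{2t}$. Lemma 2 below gives $t\le56(\delta(T)+2)$. Hence Theorem 3 is also optimal up to the constant.

### 7.2. The penalty threshold

Let $4\mid m$ and $3\mid n$. Divide the items into four equal, internally ranked groups $G,A,B,D$. Use each of the lists $GABD$, $GBDA$, $GDAB$ exactly $n/3$ times. Their majority tournament $T$ is a ranking with one pair of groups reversed, so $\Delta(T)\le m$.

Every quadruple with one item from each group is a diamond. A cyclic ranking must therefore differ from $T$ on at least $(m/4)^2$ pairs, and this increases the second term of (3) by at least $\lambda nm^2/12$. The conclusion of Corollary 1 thus fails for $\lambda>12/(nm)$.

### 7.3. Inconsistencies at several scales

The next example shows that the saving in the exponent of Theorem 2 can only be of order $1/K$.

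**Proposition 1.** *Let $h$ be a multiple of 3 that exceeds an absolute constant, let $t\ge1$ be an integer, and put $m=h^t$. There is a tournament with $\Delta(T)\le Ctm$ for which every decomposition of the form in Theorem 2, with $|W|\ge\frac{11}{12}m$ and $r,d\ge1$, has $rd\ge c\,m^{1-1/t}$.*

*Proof.* Split a ranking on $h$ items into consecutive triples. Let $H$ be obtained by reversing the outer pair of each triple. Compare two elements of $[h]^t$ by applying $H$ at their first differing coordinate. With $J$ denoting an all-ones matrix,

$$T=\sum_{i=1}^t I_{h^{i-1}}\otimes H\otimes J_{h^{t-i}}.$$

Hence $\|T\|_*\le t(m/h)(\beta_h+4h/3)\le\beta_m+Ctm$.

Fix $i$ and put $b=h^{t-i}$. Fixing the first $i$ coordinates divides the items into blocks of size $b$, which form $m/(3b)$ cyclic triples. At most $m/(6b)$ blocks have more than half of their items outside $W$. So at least $m/(6b)$ triples contain no such block.

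Choose a random item of $W$ from each block of these triples, and call the resulting set $Y$. The expected number of nonzero entries of $E_Y$ is at most $4md/b^2$. For some choice, therefore, $\delta(T_Y)\le r+4md/b^2$.

Consider the lexicographic ranking on $Y$ with the outer pair of each triple reversed. Its difference from $T_Y$ depends only on the first $i-1$ coordinates, and so has rank at most $m/(bh)$. Lemma 2 gives

$$\frac m{6b}\le56\Big(r+\frac{4md}{b^2}+\frac m{bh}+2\Big).$$

For a large constant $C_0$, it follows that $r\ge cm/b$ whenever $b\ge C_0d$. The least such $b\in\{1,h,\dots,h^{t-1}\}$ is at most $C_0dh$, which gives $rd\ge cm/(C_0h)$. If there is no such $b$, then $d>m/(C_0h)$. ∎

## 8. Conclusions

We showed that a tournament has at most $O(\Delta)$ outliers from a cyclic ranking. In the wider range of Theorem 2, it is a cyclic ranking plus low-rank and sparse terms on most items.

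These results concern sign matrices. They give no guarantee for the real-valued output of the convex LLMP program, and the constants have not been optimized. We also leave open whether $\Delta(T)\le Km$, for large $K$, forces an exact ranking on $e^{-O(K)}m$ items.

## Supplementary Material

### A. Proof of Theorem 4

We use the following consequence of the logarithmic Sobolev inequality on the cube [6, Chapter 5]. Let $y^{(j)}$ denote $y\in\{0,1\}^m$ with coordinate $j$ flipped. If $\sum_j(G(y)-G(y^{(j)}))^2\le\nu$ for every $y$, then for uniform $y$,

$$\Pr(|G-\mathbb EG|>a)\le2e^{-a^2/\nu}\qquad(a>0).\tag{4}$$

In particular, $\mathrm{Var}\,G\le2\nu$.

If $N=1$, then $U$ is an integral orthogonal matrix and $U=P$. Assume $N\ge2$. Round the entries of $U$ to the nearest integers, with ties toward zero, to get $[U]$. Put $V=U-[U]$ and $s=\|V\|_F^2>0$.

We have $|V_{ij}|\le\min(\frac12,|U_{ij}|)$, so the rows and columns of $V$ have norm at most 1. The matrix $[U]$ has at most three nonzero entries in each row and column, all $\pm1$. Hence $\|V\|\le4$. Also $V\Lambda\subseteq\mathbb Z^m$.

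**Step 1: $s=O(\log N)$.** Some coset $y_0+\Lambda$ contains at least a $1/N$ fraction of $\{0,1\}^m$. Let $\phi(x)=\sin^2\pi x$ and define

$$F(y)=\sum_i\phi\big((V(y-y_0))_i\big).$$

Then $\Pr(F=0)\ge1/N$. On the other hand, $|\cos\pi x|\le e^{-\pi^2x^2/2}$ for $|x|\le\frac12$. Independence of the coordinates gives

$$\mathbb EF\ge\frac12\sum_i\Big(1-\prod_j|\cos\pi V_{ij}|\Big)\ge\frac12\sum_i\Big(1-e^{-\frac{\pi^2}2\sum_jV_{ij}^2}\Big)\ge\frac s3,$$

where the last step uses $\sum_jV_{ij}^2\le1$.

Let $g_i=\phi'((V(y-y_0))_i)$, so that $\|g\|^2\le4\pi^2F(y)$. Since $|\phi''|\le2\pi^2$,

$$|F(y^{(j)})-F(y)|\le|(V^Tg)_j|+\pi^2\|Ve_j\|^2.$$

Squaring and summing, we obtain

$$\sum_j\big(F(y^{(j)})-F(y)\big)^2\le128\pi^2F(y)+2\pi^4s\le\nu\,(F(y)+s),\qquad\nu=128\pi^2.$$

Put $G=\sqrt{F+s}$. Since $|G(y^{(j)})-G(y)|\le|F(y^{(j)})-F(y)|/G(y)$, inequality (4) applies to $G$. This function equals $\sqrt s$ with probability at least $1/N$, so $\mathbb EG\le\sqrt s+\sqrt{\nu\log2N}$. Therefore

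$$\tfrac43s\le\mathbb EG^2\le\big(\sqrt s+\sqrt{\nu\log2N}\big)^2+2\nu,$$

which gives $s=O(\log N)$.

**Step 2: from norm to rank.** Let $t=\mathrm{rank}\,V$, and take a nonsingular $t\times t$ submatrix $V'$ with column set $\mathcal J$. The lattice $\Lambda\cap\mathbb Z^{\mathcal J}$ has index at most $N$ in $\mathbb Z^{\mathcal J}$, and $V'$ maps it into $\mathbb Z^t$. Together with Hadamard's inequality and the inequality of means, this gives

$$1/N\le|\det V'|\le(s/t)^{t/2}.$$

Hence $t\le\max(e^2s,\log N)=O(\log N)$.

**Step 3.** If $\|Ve_j\|<\frac14$, then $[U]e_j$ is an integer vector with norm between $\frac34$ and $\frac54$. It is thus a signed basis vector, and it equals $Pe_j$. There are at most $16s$ other columns. So $\mathrm{rank}(U-P)\le t+16s=O(\log N)$. ∎

### B. Proof of Theorem 3

Let $A=I+T$ and $U=2A^{-1}-I$. For $x\in\mathbb Z^m$, we have $Ux\in\mathbb Z^m$ exactly when $2x\in A\mathbb Z^m$. Hence $2\Lambda=A\mathbb Z^m\cap2\mathbb Z^m$. All entries of $A$ are odd, so this lattice has index 2 in $A\mathbb Z^m$. It follows that

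$$[\mathbb Z^m:\Lambda]=2\det A/2^m=N(T).$$

By Theorem 4, $k=\mathrm{rank}(U-P)\le C\log N(T)$.

Let $P$ have $q$ cycles. For each cycle $\Gamma$, fix $v\in\Gamma$. Choosing signs successively around $\Gamma$, starting at $v$, gives a vector $x$ with entries $\pm1$ on $\Gamma$ and zero elsewhere such that $(I+P)x\in\{0,2e_v\}$. Then

$$\tfrac12A(U-P)x=x-\tfrac12A(I+P)x$$

is an integer vector. Modulo 2, it is the indicator of $\Gamma$ or of its complement. These $q$ vectors span a space of dimension at least $q-1$ over $\mathbb F_2$, and hence over $\mathbb R$. Thus $q\le k+1$.

By (1), $\mathrm{rank}(T-O)=\mathrm{rank}(U-P')\le k+q\le2k+1$. A skew-symmetric matrix has even rank, so this rank is at most $2k$. ∎

### C. From the trace norm to random samples

Let $S_p$ contain each item independently with probability $p$. Define the nondecreasing function

$$\rho(p)=\mathbb E\,\delta(T_{S_p}).$$

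**Lemma 1.** *Every tournament satisfies $\sum_{i\ge1}2^i\rho(2^{-i})\le C\Delta(T)$.*

*Proof.* In terms of the singular values, $\det(I+xT)=\prod_i(1+x^2\sigma_i^2)^{1/2}$. Since $\int_0^\infty\log(1+x^2\sigma^2)x^{-2}dx=\pi\sigma$, we have the Coulson formula

$$\|T\|_*=\frac2\pi\int_0^\infty\log\det(I+xT)\,\frac{dx}{x^2}.$$

Put $x=p/(1-p)$ and let $R$ be a ranking. Expansion in principal minors gives

$$Q(p):=\frac{\det(I+xT)}{\det(I+xR)}=\mathbb E\big[\det T_{S_p}\ \big|\ |S_p|\text{ even}\big]\ge1.$$

Subtracting the Coulson formulas for $T$ and $R$ yields

$$\Delta(T)=\frac2\pi\int_0^1\log Q(p)\,\frac{dp}{p^2}.\tag{5}$$

Let $f(S)=\det T_S-1$ for even $|S|$, and $f(S)=0$ otherwise. For every $S$, we have $N(T_S)-1=2\,\mathbb Ef(S')$, where $S'$ is a uniform subset of $S$. For $p\le\frac12$, a uniform subset of $S_{2p}$ is distributed as $S_p$. Hence

$$\mathbb EN(T_{S_{2p}})\le2Q(p)-1\le Q(p)^2.$$

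Theorem 3 and Jensen's inequality give $\rho(2p)\le C\log Q(p)$. By (5), $\int_0^1\rho(p)p^{-2}dp\le C\Delta(T)$. The interval $[2^{-i},2^{1-i}]$ contributes at least $2^{i-1}\rho(2^{-i})$ to this integral. ∎

### D. Refining an order, and proof of Theorem 1

Let $M$ be a real skew-symmetric matrix on an ordered set with ranking $R$. A pair $\{u,v\}$ is an *error* if $M_{uv}\ne R_{uv}$, and its two items are then *partners*. A *cyclic triangle* is a triple with $M_{uv}=M_{vw}=M_{wu}=1$. An error is *exposed* if $M_{uv}\notin\{\pm1\}$ or if it lies in a cyclic triangle.

Let $M^+$ and $R^+$ be obtained by adding a first item $*$ that beats all others.

**Lemma 2.** *If every item has at most two partners, then $M$ has at most $56\,\delta(M^+)$ exposed errors.*

*Proof.* Put $k=\delta(M^+)$. If $k=0$, then $M^+$ is a tournament without diamonds, so no error is exposed. Assume $k\ge1$.

Choose a ranking $R'$ and a diagonal sign matrix $D$ such that $Z=DM^+D-R'$ has rank $k$. List the items as $u_1,u_2,\dots$ in the order of $R'$. Let $z_i$ be the difference between rows $u_i$ and $u_{i+1}$ of $Z$.

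We first show that at most $12k$ of the $z_i$ are nonzero. Let $P_0=\mathcal C(R^+)$, a signed permutation, and write $e_w^TP_0=\pm e_{\pi(w)}^T$. The matrix $I+P_0$ is invertible, and $R^+(I+P_0)=I-P_0$. Thus right multiplication by $I+P_0$ sends both $e_w^T$ and row $w$ of $R^+$ to vectors supported on $\{w,\pi(w)\}$.

The vector $z_iD$ is a signed sum of rows $u_i,u_{i+1}$ of $R^+$, plus a vector supported on these two items and their partners. So $z_iD(I+P_0)$ is supported on the pairs $\{w,\pi(w)\}$, where $w$ ranges over those same items. A given coordinate lies in this support for at most $2\cdot3\cdot2=12$ values of $i$.

The matrix with rows $z_iD(I+P_0)$ has rank at most $k$, and the supports of a basis of its columns cover all its nonzero rows. Hence it has at most $12k$ nonzero rows, as claimed.

Cut the list wherever $z_i\ne0$, and also on both sides of $*$. Apart from $\{*\}$, this gives at most $12k+2$ runs. The rows of $Z$ are equal within each run $B$.

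For $w\notin B$, it follows that $D_{uu}M^+_{uw}$ is constant over $u\in B$. Taking $w=*$ shows that $D$ is constant on $B$, and so $M_{uw}$ is constant over $u\in B$. For $u,v\in B$, we have $Z_{uv}=Z_{vv}=0$, so $M_B$ is a ranking. Consequently, no error inside a run is exposed.

Now let $\{u,v\}$ be an error between different runs, with $u$ before $v$ in the order of $R$. Let $u_0$ be the earliest item, in that order, of the run containing $u$. Then $M_{u_0v}=M_{uv}\ne1$, so $v$ is a partner of $u_0$. Given the run, there are at most two choices for $v$ and then two for $u$. The total is at most $4(12k+2)\le56k$. ∎

**Lemma 3.** *Suppose every item has at most $d$ partners, where $d\ge1$ is an integer. Let $S$ be a sample at rate $p=1/(8d)$. One can delete at most $Cd\,\mathbb E\,\delta((M_S)^+)$ items and reorder the rest so that every item has at most $d/2$ partners.*

*Proof.* Give an error $e=\{u,v\}$ the weight $\omega(e)=d$ if $M_{uv}\notin\{\pm1\}$. Otherwise, let $\omega(e)$ be the smaller of $d$ and the number of cyclic triangles containing $e$. Put $\Omega=\sum_e\omega(e)$.

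*Bounding $\Omega$.* Let $Y\subseteq S$ consist of the items with at most two partners in $S$. We claim that $e$ is an exposed error of $M_Y$ with probability at least $\omega(e)p^3/2$.

If $M_{uv}\notin\{\pm1\}$, it suffices to sample $u,v$ and none of their other partners. This has probability at least $p^2/2\ge dp^3/2$.

Otherwise, fix $\omega(e)$ items that complete $e$ to a cyclic triangle. For each such $w$, consider the event that $u,v,w$ are sampled, while their other partners and the other fixed items are not. These events are disjoint. Each has probability at least $p^3(1-4dp)=p^3/2$, and each exposes $e$ in $Y$.

This proves the claim. By Lemma 2 and the monotonicity of $\delta$,

$$\Omega\le Cd^3\,\mathbb E\,\delta((M_S)^+).\tag{6}$$

*A tournament with few triangles.* Call an error *heavy* if its weight is $d$, and *light* otherwise. There are at most $\Omega/d$ heavy errors. Every item between the ends of a light error completes a cyclic triangle, unless it is a partner of one of the ends. The positions of the ends therefore differ by at most $3d$.

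Let $T'$ be $R$ with the light errors reversed. In a cyclic triangle of $T'$, either the outer pair is light or both inner pairs are light. So its positions lie within distance $6d$, and each heavy pair lies in at most $12d$ such triangles. A cyclic triangle of $T'$ without a heavy pair is a cyclic triangle of $M$ through a light error. Hence $T'$ has at most $13\Omega$ cyclic triangles.

*Sorting.* Order the items by decreasing number of wins in $T'$. Let $t(u)$ count the cyclic triangles of $T'$ through $u$. Let $B$ be the set of items that are placed before $u$ but lose to $u$. For $v\in B$, comparing the numbers of wins gives

$$\#\{w:v\to w\to u\}\ge1+\#\{w:u\to w\to v\}\ge1+\#\{w\in B:w\to v\}.$$

Summing over $v\in B$ gives $t(u)\ge|B|+\binom{|B|}2\ge|B|^2/2$. The same bound holds for the items that are placed after $u$ but beat it. Thus $T'$ disagrees with the new order on at most $2\sqrt{2t(u)}$ pairs containing $u$.

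Delete the items with $t(u)>d^2/128$ and those in more than $d/4$ heavy errors. This deletes $O(\Omega/d^2)$ items. Every remaining item has at most $d/4+d/4$ partners for $M$ in the new order. Now apply (6). ∎

**Proof of Theorem 1.** Let $v_0$ be a uniform item and let $1/(16m)\le p\le\frac18$. A second, independent sample at rate $p$ is nonempty with probability at least $1-e^{-1/16}$. In that case, a uniform element of it is distributed as $v_0$. The union of the two samples has rate at most $2p$, so

$$\mathbb E\,\delta(T_{S_p\cup\{v_0\}})\le C\rho(2p).$$

Let $d_0$ be the power of two in $[m,2m)$. By Lemma 1, some fixed $v_0$ satisfies

$$\sum_{d=1,2,4,\dots,d_0}d\;\mathbb E\,\delta(T_{S_{1/(8d)}\cup\{v_0\}})\le C\Delta(T).$$

Switch so that $v_0$ beats every other item, and let it play the role of $*$. Order the other items arbitrarily and apply Lemma 3 for $d=d_0,d_0/2,\dots,1$. Since $\delta$ does not increase under deletion, at most $C\Delta(T)$ items are deleted in total. After the last round there are no errors. Undoing the switching leaves a cyclic ranking. ∎

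**Proof of Corollary 1.** Suppose $T$ is not a cyclic ranking. Extend a largest cyclic ranking contained in $T$ to a cyclic ranking $O$ on all items. Then $\|T-O\|_1\le4m\,\mathrm{out}(T)$. Replacing $T$ by $O$ lowers (3) by at least $\Delta(T)-4\lambda nm\,\mathrm{out}(T)$. For small $c$, this is positive by Theorem 1. Finally, all cyclic rankings have the same trace norm. ∎

### E. Extending a seed, and proof of Theorem 2

**Lemma 4.** *Let $X$ be a square matrix of order at most $m$, and let $k>0$. Suppose that the submatrix on $2n$ rows and $2n$ columns, all drawn independently and uniformly, has expected rank at most $k$. Then there is a matrix $L$ of rank $O(k)$ such that, after deleting $O(km/n)$ indices, every row and column of $X-L$ has at most $m/n$ nonzero entries.*

*Proof.* Let $\mathcal I$ be a random list of $a$ rows and $\mathcal J$ a random list of $n$ columns. Call a column $v$ *bad* if $X_{\mathcal I,v}$ is outside the column space of $X_{\mathcal I,\mathcal J}$. Define bad rows in the same way. Let $q(a)$ be the probability that a fresh column is bad.

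By exchangeability, successive random columns increase the rank with nonincreasing probabilities. Thus $q(a)\le k/n$ for $a\le2n$. A bad column stays bad when a row is added, so $q$ is nondecreasing. Hence some $a\in[n,2n)$ satisfies $q(a+1)-q(a)\le k/n^2$. Fix this $a$. By the same argument, a fresh row is bad with probability at most $k/n$.

Let $L=X_{\cdot,\mathcal J}\,X_{\mathcal I,\mathcal J}^{\dagger}\,X_{\mathcal I,\cdot}$, where $\dagger$ denotes the pseudoinverse. Suppose that row $u$ is not bad, and that column $v$ is not bad even after $u$ is added to $\mathcal I$. Then there are vectors $\alpha,\gamma$ with

$$X_{u,\mathcal J}=\alpha^TX_{\mathcal I,\mathcal J},\qquad X_{\mathcal I,v}=X_{\mathcal I,\mathcal J}\gamma,\qquad X_{uv}=X_{u,\mathcal J}\gamma.$$

These give $L_{uv}=X_{uv}$. So, for random $u,v$, the probability that neither is bad but $L_{uv}\ne X_{uv}$ is at most $q(a+1)-q(a)$.

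By Markov's inequality, some choice of lists gives rank $O(k)$, at most $O(km/n)$ bad rows and columns, and $O(km^2/n^2)$ nonzero entries of $X-L$ outside them. Delete the bad indices. Then delete the $O(km/n)$ indices whose row or column still has more than $m/n$ nonzero entries. ∎

**Lemma 5.** *Let $T$ be a tournament and $0<p\le\theta\le\frac1{10}$. Suppose that $k=\theta^2pm\ge100$ and $\rho(p)\le k$. After deleting $O(\theta m)$ items, we have $T_W=O+L+E$, where $O$ is a cyclic ranking, $L$ and $E$ are skew-symmetric, $\mathrm{rank}\,L=O(k)$, and $E$ has $O(1/(\theta p))$ nonzero entries per row.*

*Proof.* Put $j=\lfloor pm/4\rfloor$ and $n=\lfloor\theta j\rfloor$. Then $4n\le j$, $k/j=O(\theta^2)$, $k/n=O(\theta)$ and $\theta n\le k$. Since $\Pr(|S_p|\ge2j)\ge\frac12$, a uniform subset of any fixed size at most $2j$ has expected $\delta$ at most $2k$.

*Labels.* Let $S$ be a uniform set of $j$ items. For $v\notin S$, let $\epsilon(v)e_{a(v)}$ be a vector of $\{\pm e_a:a\in S\}$ nearest to $-\mathcal C(T_{S\cup\{v\}})e_v$, with a fixed rule for ties. For a matrix $Z$ whose index set contains $S$, define

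$$\widehat Z_{uv}=\epsilon(u)\epsilon(v)Z_{a(u)a(v)}\qquad(u,v\notin S).$$

This operation does not increase rank. Put $X=T-\widehat T$ on the complement of $S$.

*The residual has small rank on a sample.* Let $S'$ be a uniform set of $4n$ further items. Condition on $S\cup S'$. Choose a cyclic ranking $O'$ on this union, depending only on the union, that attains $\kappa=\delta(T_{S\cup S'})$. Let $\epsilon',a'$ be the labels computed from $O'$ in place of $T$.

By (2), $a'(v)$ is the cyclic predecessor of $v$ in $S$. For an unswitched ranking, $\epsilon'(v)=-1$ exactly when $v$ precedes all of $S$. Checking this case and then switching gives

$$O'_{uv}=\epsilon'(u)\epsilon'(v)O'_{a'(u)a'(v)}\qquad\text{whenever }a'(u)\ne a'(v).\tag{7}$$

Let $v$ be uniform in $S'$. Given also the set $S\cup\{v\}$, the item $v$ is uniform in that set. On it, the Cayley transforms of $T$ and $O'$ differ by a matrix of rank at most $\kappa$ and operator norm at most 2. Its squared Frobenius norm is thus at most $4\kappa$. The two labels of $v$ can differ only if column $v$ of this matrix has squared norm at least $\frac12$. This has probability at most $8\kappa/j$.

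If $v$ shares the value of $a'$ with another item of $S'$, then one of its two cyclic neighbors in $O'$ belongs to $S'$. This has probability at most $8n/j$.

Let $B\subseteq S'$ consist of the items with either of these two defects. Averaging over the union gives

$$\mathbb E|B|\le4n\,(16k/j+8n/j)=O(\theta n)=O(k).$$

By (7), on $S'\setminus B$ we have $X=(T-O')-\widehat{(T-O')}$, which has rank at most $2\kappa$. Therefore

$$\mathbb E\,\mathrm{rank}\,X_{S'}\le2\,\mathbb E\kappa+2\,\mathbb E|B|=O(k).\tag{8}$$

*Most fibers of $a$ are small.* The map $a$ is injective on $S'\setminus B$. So at most $2|B|$ items of $S'$ share their value of $a$ with another item of $S'$. Call $v\notin S$ *crowded* if more than $m/n$ other items outside $S$ have the same value of $a$. Given $S$ and a crowded $v\in S'$, another item of $S'$ shares that value with probability at least $1-(1-1/n)^{4n-1}\ge\frac12$. Since $\mathbb E|B|=O(\theta n)$, the expected number of crowded items is $O(\theta m)$.

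*Assembling the decomposition.* By Markov's inequality, we can fix $S$ so that $\delta(T_S)=O(k)$, there are $O(\theta m)$ crowded items, and the expectation in (8) is $O(k)$ conditionally on $S$.

Write $T_S=O_S+L_S$, where $O_S$ is a cyclic ranking and $\mathrm{rank}\,L_S=O(k)$. Ordering each fiber of $a$ arbitrarily gives a cyclic ranking $O$ that agrees with $\widehat{O_S}$ between different fibers.

Lemma 4 applies to $X$ with parameter $O(k)$, because $4n$ independent uniform indices can be coupled to lie inside a uniform set of size $4n$. Let $L_X$ be the matrix it provides. Delete $S$, the crowded items, and the indices removed by Lemma 4. These are $O(\theta m)$ items in total, since $j\le\theta m$.

On the remaining items, $T=O+(\widehat{L_S}+L_X)+E$, where $E$ has at most $2m/n=O(1/(\theta p))$ nonzero entries in each row and column. Replace the last two summands by their skew-symmetric parts. This at most doubles both bounds. ∎

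**Proof of Theorem 2.** It suffices to treat $\theta$ below a small absolute constant and to delete $O(\theta m)$ items. The stated form then follows by dividing $\theta$ by a constant and decreasing $c$.

*Choosing a range of sample sizes.* Put $\ell=\log_2m$ and $\eta_i=2^i\rho(2^{-i})/m$. By Lemma 1, $\sum_i\eta_i\le C_1K$ for some constant $C_1\ge2$. Let

$$w=\Big\lfloor\frac{\theta\ell}{16C_1K}\Big\rfloor.$$

For small $c$, the hypotheses give $1/\theta\le w\le\ell/32$. They also give $\log m\ge1/(c\theta)$, and hence $m^{-1/4}\le\theta$ and $\theta^2\sqrt m\ge100$.

The interval $[\ell/4,\ell/2]$ contains at least $\ell/(16w)$ disjoint blocks of $2w$ consecutive integers. On one of these blocks, the sum of the $\eta_i$ is at most $\theta$. Among its $w$ largest indices, choose $i$ with $\eta_i\le\theta/w\le\theta^2$. Then

$$\sum_{i-w<h\le i}\eta_h\le\theta.\tag{9}$$

*The initial decomposition.* Lemma 5 applies with $p=2^{-i}$ and $k=\theta^2pm$. Switch so that its cyclic ranking is a ranking, and put $M=T_W-L$. Every item has at most $d_0$ partners, for a power of two $d_0$ with $1/p\le d_0=O(1/(\theta p))$. For every $S\subseteq W$,

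$$\delta((M_S)^+)\le\delta(T_S)+\mathrm{rank}\,L+2\le\delta(T_S)+O(k).$$

*Refinement.* Let $d_1=2^{i-w-3}$, which is at least 1. Apply Lemma 3 for $d=d_0,d_0/2,\dots,2d_1$. The round with $d=2^{h-3}$ deletes $O\big(d(\rho(2^{-h})+k)\big)$ items.

The terms $dk$ sum to $O(d_0k)=O(\theta m)$. For $h>i$ we have $\rho(2^{-h})\le k$, so the same estimate covers those rounds entirely. For $i-w<h\le i$, the terms $d\rho(2^{-h})=m\eta_h/8$ sum to at most $\theta m$ by (9). Thus $O(\theta m)$ items are deleted.

On the remaining items, $M$ is a ranking plus a skew-symmetric matrix with at most $d_1$ nonzero entries per row. Restore $L$ and undo the switching. This gives the required decomposition with $r=O(k)$ and $d=d_1$. For small $\theta$,

$$rd=O(\theta^2m2^{-w})\le m2^{-w}\le m^{1-\theta/(32C_1K)}.\qquad∎$$
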